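# Complexity trade-offs between oracle calls and running time for finding second-order stationary points under linear inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known dimension-free evaluation bounds for second-order stationarity along all feasible directions rely on NP-hard subproblems. In this paper we determine how many more oracle calls are needed when the running time is limited. We minimize a function with Lipschitz continuous gradient and Hessian subject to $m$ linear inequalities, starting from a given interior point. The goal is an $(\epsilon,\sqrt\epsilon)$-second-order stationary point in the feasible-direction sense. For $1\le k\le m$ let $\epsilon_k=\min\{\epsilon,k\sqrt\epsilon/m\}$. We give an algorithm whose running time is $\binom{m+k}{k}$ times a polynomial. It uses $\tilde{\mathcal O}(\epsilon_k^{-3/2})$ exact evaluations of the gradient and Hessian, or $\tilde{\mathcal O}(\epsilon_k^{-3})$ stochastic evaluations with bounded variance. Our main result is that, for small $\epsilon$ and under the randomized exponential time hypothesis, this trade-off is optimal up to logarithmic factors, already for nonnegativity constraints. In particular, for fixed small $\epsilon$, polylogarithmically many calls suffice when time is unlimited, while no polynomial-time algorithm can manage with $\mathcal O(m^{3/2-\delta})$ exact or $\mathcal O(m^{3-\delta})$ stochastic calls for any $\delta>0$. This separation holds if and only if $\mathrm{NP}\ne\mathrm{RP}$.

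**Keywords:** Constrained optimization, second-order stationarity, oracle complexity, stochastic approximation, statistical-computational gap, barrier method

**Mathematics Subject Classification 2020:** 90C60, 90C30, 90C15, 68Q17

## 1 Introduction

We study the linearly constrained problem

$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad x\in P:=\{x:\ s_i(x):=b_i-a_i^Tx\ge0,\ i=1,\dots,m\},\tag{1.1}
$$

where $m\ge2$, $a_i\ne0$, and $f$ is twice continuously differentiable and possibly nonconvex. The constraints are given explicitly, while $f$ is accessed through an exact or a stochastic oracle. Linear equality constraints can be eliminated and are not counted in $m$.

Without constraints, a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt\epsilon\,\mathbf I$ can be found with $\mathcal O(\epsilon^{-3/2})$ exact evaluations by cubic regularization [23], or with $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic evaluations [2]. Both orders are optimal [2, 3, 7], and both are attained in polynomial time. Nothing is therefore lost by counting only oracle calls.

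For constrained problems there are two lines of work. The first tests curvature along all feasible directions that do not increase the linearized objective, or uses a related measure. Cartis, Gould and Toint [8, 9] obtain evaluation bounds that do not depend on the number of constraints, using global minimizers of constrained Taylor models. Mokhtari, Ozdaglar and Jadbabaie [18] treat deterministic and stochastic objectives on sets over which nonconvex quadratic programs can be approximated. Nouiehed and Razaviyayn [25] reach the order $\tilde{\mathcal O}(\epsilon^{-3/2})$ for (1.1), with subproblems whose cost is exponential in $m$. Such subproblems are hard in general. Checking second-order stationarity is NP-hard [20, 24], and so is finding a point near a local minimizer of a quadratic program [1]. The search problem at exponentially small tolerances is PLS-hard [16].

The second line keeps the subproblems tractable and tests curvature on a subspace or in a scaled norm. It includes interior-point methods [13, 31], gradient projection methods [17], and augmented Lagrangian methods [6, 14, 29]. Wang [28] makes the avoidance of complicated subproblems an explicit design goal, and develops inexact and stochastic cubic-regularized primal-dual methods for equality constraints. Whether the order $\epsilon^{-3/2}$ is compatible with polynomial-time steps is asked in [33] for a stationarity notion that can be checked in polynomial time.

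These works leave open what tractability costs in oracle calls when the stationarity notion is held fixed. Hardness of one subproblem does not answer this, because another algorithm may avoid that subproblem. Oracle lower bounds do not answer it either, because they also apply to algorithms with unlimited time. Gaps between the sample complexity of efficient and inefficient procedures are known in learning theory and statistics [5, 10, 32]. We are not aware of such a result for finding stationary points.

### 1.1 Contributions

We answer this question for the feasible-direction notion of [18, 24, 25], under the smoothness, interior-start and bounded-variance assumptions of Section 1.2. For $k\ge1$ define

$$
\epsilon_k:=\min\{\epsilon,\ k\sqrt\epsilon/m\}.\tag{1.2}
$$

- We prove that polynomial-time algorithms cannot attain the dimension-free oracle bounds unless $\mathrm{NP}=\mathrm{RP}$. For fixed small $\epsilon$, the optimal exponent of $m$ is $3/2$ for exact oracles and $3$ for stochastic oracles (Theorem 5.2). The complexity assumption is also necessary for this conclusion.

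- Under the randomized exponential time hypothesis, time $2^{\mathcal O(k)}$ times a polynomial forces $\epsilon_k^{-3/2}$ exact or $\epsilon_k^{-3}$ stochastic calls, up to logarithmic factors (Theorem 5.3). The key is Lemma 5.3. On our instances, every approximate second-order stationary point either certifies the answer to an NP-hard problem or has first-order accuracy $\mathcal O(\epsilon_\ell)$ in its free variables, where $\ell$ is the size of that problem.

- We give a barrier method with a sparse curvature search that matches these bounds (Theorems 3.1 and 4.1). It uses no function values and only inexact derivatives. It attains the unconstrained oracle orders in time $\exp(\tilde{\mathcal O}(m\sqrt\epsilon))$ times a polynomial.

| Running time | Exact calls | Stochastic calls |
|---|---|---|
| polynomial | $\epsilon^{-3/2}+m^{3/2}\epsilon^{-3/4}$ | $\epsilon^{-3}+m^{3}\epsilon^{-3/2}$ |
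| $2^{\mathcal O(k)}\cdot$ polynomial | $\epsilon^{-3/2}+(m/k)^{3/2}\epsilon^{-3/4}$ | $\epsilon^{-3}+(m/k)^{3}\epsilon^{-3/2}$ |
| unlimited | $\epsilon^{-3/2}$ | $\epsilon^{-3}$ |

Table 1: Oracle complexity of (1.1) for small $\epsilon$, up to logarithmic factors. The lower bounds in the first two rows assume the randomized exponential time hypothesis.

### 1.2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $t_+=\max\{t,0\}$, and $\mathbf 1$ for the all-ones vector. The notation $\tilde{\mathcal O}$ hides powers of logarithms of $n$, $m$, $1/\epsilon$ and the inverse failure probability. Throughout, $\epsilon\in(0,1]$ is rational and $\gamma:=\sqrt\epsilon$. For $x\in P$ let

$$
\mathcal F(x)=\{d:\ x+d\in P,\ \|d\|\le1\}.
$$

**Definition 1.1** ([24, 25]; see also [18]). A point $x\in P$ is an *$\epsilon$-approximate second-order stationary point* ($\epsilon$-SSP) of (1.1) if

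$$
\langle\nabla f(x),d\rangle\ge-\epsilon\quad\text{for all }d\in\mathcal F(x),\tag{1.3}
$$

$$
d^T\nabla^2f(x)d\ge-\gamma\quad\text{for all }d\in\mathcal F(x)\text{ with }\langle\nabla f(x),d\rangle\le0.\tag{1.4}
$$

We normalize the problem constants to one.

**Assumption 1.** The Hessian of $f$ is 1-Lipschitz continuous, $\|\nabla^2f\|\le1$ on $\mathbb R^n$, and the given starting point $x_0$ satisfies $f(x_0)-\inf_Pf\le1$.

**Assumption 2.** The data $a_i,b_i,x_0$ are rational, and $P$ contains the ball of radius $1/m$ around $x_0$.

The *exact oracle* returns $f,\nabla f,\nabla^2f$ at a query point. The *stochastic oracle* draws a fresh sample $\xi$ and returns the value, gradient and Hessian of $F(\cdot\,;\xi)$, where $f=\mathbb E[F(\cdot\,;\xi)]$.

**Assumption 3** (stochastic oracle only). The sample gradient and Hessian are unbiased, and for all $x$,

$$
\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le1,\qquad \mathbb E\|\nabla^2F(x;\xi)-\nabla^2f(x)\|^2\le1.
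$$

An instance satisfying these assumptions is called *admissible*. An *algorithm* is a randomized Turing machine that queries rational points and may read the answers to any precision, paying for the digits it reads. It *solves* an instance if it returns an $\epsilon$-SSP with probability at least $2/3$. *Polynomial time* means polynomial in $n$, $m$, $1/\epsilon$ and the encoding length of the data.

The *randomized exponential time hypothesis* (rETH) is used in the following form: no bounded-error randomized algorithm decides 3-SAT with $S$ clauses in time $2^{o(S)}$ [15].

### 1.3 Organization

Section 2 describes the algorithm. Sections 3 and 4 analyze it for exact and stochastic oracles. Section 5 proves the lower bounds and can be read independently of Sections 2–4, apart from the converse in Theorem 5.2. Section 6 discusses bounded noise and the scope of the results, and Section 7 concludes.

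## 2 Algorithm framework

Fix an integer $k\in[1,m]$. After decreasing $\epsilon$ by a factor of at most four, we may assume in Sections 2–4 that $\gamma$ is a power of two. Let $r$ be the largest power of two with $r^2\le10^{-4}\epsilon_k$, and set

$$
\mu=\frac{r^2}{m},\qquad \zeta=\frac{\mu^2r^2}{8},\qquad B(x)=-\sum_{i=1}^m\log\frac{s_i(x)}{s_i(x_0)}.
$$

In particular $r\le\gamma/100$. At each iterate $x_t$ we need derivative estimates of the following quality.

**Condition A.** The matrix $H_t$ is symmetric, $\|H_t-\nabla^2f(x_t)\|\le r$, and $\|g_t-\nabla f(x_t)\|\le r^2$.

They define the regularized model

$$
q_t(y)=\langle g_t,y-x_t\rangle+\tfrac12(y-x_t)^T(H_t+8r\mathbf I)(y-x_t).
$$

For an interior point $y$, let $U_y$ be the matrix with rows $-a_i^T/s_i(y)$. Thus $u=U_yd$ lists the relative changes of the slacks: $s_i(y+d)=s_i(y)(1+u_i)$. Put $\|d\|_y^2=\|U_yd\|^2+\|d\|^2/r^2$.

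As in interior trust-region methods [13, 31], we decrease $q_t+\mu B$ by solving

$$
\min_{\|d\|_y\le1/2}\ M_y(d):=\langle\nabla q_t(y)+\mu\nabla B(y),d\rangle+\tfrac12d^T(H_t+8r\mathbf I)d+\mu\|U_yd\|^2.\tag{2.1}
$$

Since $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$, such a step stays in the interior of $P$ and changes $q_t+\mu B$ by at most $M_y(d)$.

When these steps stall, we search for feasible negative curvature. Define

$$
\mathcal D(y)=\{d\in\mathcal F(y):\ \langle\nabla q_t(y),d\rangle\le11r^2\},\qquad
\mathcal V_k=\Big\{\frac{27m}{k}\nu:\ \nu\in\mathbb Z_{\ge0}^m,\ \|\nu\|_1\le k\Big\}.
$$

The set $\mathcal V_k$ has $\binom{m+k}{k}$ elements. For each $v\in\mathcal V_k$ we consider

$$
\min_{d\in\mathcal D(y)}\ d^TH_td+9r\|d\|^2+3\mu\|U_yd-v\|^2.\tag{2.2}
$$

Lemma 3.1 shows that (2.2) is convex whenever the algorithm uses it. Enumerating a sparse net and solving one convex program per net point is an idea familiar from approximate Carathéodory arguments [4].

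Solving a subproblem *to accuracy* $\vartheta$ means finding a feasible point whose value is within $\vartheta$ of the minimum.

**Algorithm 2.1** BCS($k$): barrier method with curvature search

**Input:** $x_0$, $\epsilon$, $k$. For $t=0,1,\dots$ do the following.

1. Obtain $g_t$ and $H_t$ satisfying Condition A, and set $y:=x_t$.
2. While $\|y-x_t\|<r$, solve (2.1) to accuracy $\zeta/2$, obtaining $d$. If $M_y(d)\le-\zeta/2$, set $y:=y+d$. Otherwise leave the loop.
3. If $\|y-x_t\|\ge r$, set $x_{t+1}:=y$ and start the next iteration.
4. For every $v\in\mathcal V_k$, solve (2.2) to accuracy $\gamma/8$.
5. If some computed solution $d$ has value less than $-\gamma/2$, set $x_{t+1}:=y+\frac\gamma2d$. Otherwise return $y$.

## 3 Iteration complexity

In this section Assumptions 1–2 and Condition A are in force. The first lemma describes the points at which the inner loop stalls. Inequality (3.3) is a version of the classical fact that a section of a polyhedron through a central point is bounded in the local norm [22].

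**Lemma 3.1.** *Suppose that Step 4 is reached at $y$. Then*

$$
\|\nabla q_t(y)-\nabla f(y)\|\le11r^2,\qquad\|H_t-\nabla^2f(y)\|\le2r,\tag{3.1}
$$

$$
H_t+9r\mathbf I+3\mu U_y^TU_y\succeq0,\tag{3.2}
$$

$$
\langle\nabla q_t(y),d\rangle\ge\tfrac\mu2\|U_yd\|_1-\tfrac52r^2\quad\text{for all }d\in\mathcal F(y).\tag{3.3}
$$

*Proof.* As $\|y-x_t\|<r$, the gradient error is at most $r^2+r^2+8r^2+r^2/2$, and the Hessian error is at most $r+r$. This gives (3.1).

Write $M_y(d)=\langle\bar g,d\rangle+\frac12d^TWd$. The exit rule gives $M_y(d)\ge-\zeta$ whenever $\|d\|_y\le1/2$. Since $\|H_t+8r\mathbf I\|\le2$ and $\mu\le r^2$, we also have $d^TWd\le\|d\|_y^2$.

Let $\|d\|_y=1$. Testing with $\pm d/2$ gives $d^TWd\ge-\mu^2r^2$. Hence $W\succeq-\mu^2r^2U_y^TU_y-\mu^2\mathbf I$, which implies (3.2). Testing with $\pm\frac{\mu r}2d$ gives $|\langle\bar g,d\rangle|\le\mu r/2$. By homogeneity,

$$
|\langle\bar g,d\rangle|\le\tfrac\mu2(\|U_yd\|+\|d\|)\quad\text{for all }d.
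$$

Now take $d\in\mathcal F(y)$ and $u=U_yd$. Feasibility gives $u_i\ge-1$, so $\sum_iu_i\ge\|u\|_1-2m$. Therefore

$$
\langle\nabla q_t(y),d\rangle=\langle\bar g,d\rangle+\mu\sum_iu_i\ge-\tfrac\mu2(\|u\|_1+1)+\mu\|u\|_1-2\mu m,
$$

and (3.3) follows from $\mu m=r^2$. □

**Lemma 3.2.** *Any point returned by BCS($k$) is an $\epsilon$-SSP.*

*Proof.* By (3.1) and (3.3), $\langle\nabla f(y),d\rangle\ge-14r^2\ge-\epsilon$ on $\mathcal F(y)$. This is (1.3).

Let $d\in\mathcal F(y)$ satisfy $\langle\nabla f(y),d\rangle\le0$. Then $d\in\mathcal D(y)$ by (3.1), and $u=U_yd$ satisfies $\|u\|_1\le27m$ by (3.3). Round each $(u_i)_+$ down to a multiple of $27m/k$. The resulting vector $v$ belongs to $\mathcal V_k$. Since $u_i\ge-1$,

$$
|u_i-v_i|\le\min\{|u_i|,\ 27m/k\}.
$$

It follows that

$$
3\mu\|u-v\|^2\le\frac{3\mu(27m)^2}{k}=\frac{2187\,r^2m}{k}\le0.22\gamma.
$$

At termination, every problem (2.2) has optimal value at least $-5\gamma/8$. Together with (3.1) this yields

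$$
d^T\nabla^2f(y)d\ge-\tfrac58\gamma-9r-0.22\gamma-2r\ge-\gamma.\qquad\square
$$

Next we bound the length of the path of iterates. Let $\mathcal L=f+\mu B$ and $l_t=\max\{r,\|x_{t+1}-x_t\|\}$.

**Lemma 3.3.** *Every iteration that does not terminate satisfies*

$$
\mathcal L(x_{t+1})\le\mathcal L(x_t)-2r^2l_t.\tag{3.4}
$$

*Consequently $\sum_tl_t\le\Lambda:=r^{-2}+\log m$.*

*Proof.* Inner steps have length at most $r/2$, so every inner iterate $y$ has $l:=\|y-x_t\|\le2r$. Taylor's theorem and Condition A give

$$
f(y)-f(x_t)\le q_t(y)+r^2l-\tfrac72rl^2+\tfrac16l^3\le q_t(y)+r^2l-3rl^2.\tag{3.5}
$$

The inner loop does not increase $q_t+\mu B$, so

$$
\mathcal L(y)-\mathcal L(x_t)\le r^2l-3rl^2.
$$

If $l\ge r$, this proves (3.4). If $l<r$, it gives $\mathcal L(y)\le\mathcal L(x_t)+r^3$.

Suppose now that Step 5 takes the step $\tau d$, where $\tau=\gamma/2$. By (3.1),

$$
\langle\nabla f(y),d\rangle\le22r^2,\qquad d^T\nabla^2f(y)d\le-\gamma/2+2r\le-0.48\gamma.
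$$

Each slack is multiplied by at least $1-\tau$, so $\mu B$ increases by at most $2r^2\tau$. Using $r\le\tau$ and $\gamma^2\ge10^4r^2$, we obtain

$$
\mathcal L(x_{t+1})-\mathcal L(x_t)\le\tau\Big(25r^2-0.12\gamma^2+\frac{\gamma^2}{24}\Big)\le-300r^2\gamma.
$$

Since $l_t\le\gamma$, (3.4) holds in this case too.

Assumption 2 gives $s_i(x)/s_i(x_0)\le1+m\|x-x_0\|$, and hence

$$
\mu B(x)\ge-r^2(\log m+\|x-x_0\|).\tag{3.6}
$$

If $\Lambda'$ is any partial sum of the $l_t$, then (3.4), (3.6) and Assumption 1 give $2r^2\Lambda'\le1+r^2(\log m+\Lambda')$. Thus $\Lambda'\le\Lambda$. □

**Theorem 3.1.** *Under Assumptions 1–2 and Condition A, BCS($k$) returns an $\epsilon$-SSP after at most*

$$
K:=\lfloor\Lambda/r\rfloor+1=\mathcal O\big(\epsilon_k^{-3/2}+\epsilon_k^{-1/2}\log m\big)
$$

*iterations. With the exact oracle it makes one call per iteration. Its running time is $\binom{m+k}{k}$ times a polynomial.*

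*Proof.* Correctness and the iteration bound follow from Lemmas 3.2 and 3.3.

Within one inner loop, (3.5) bounds the total decrease of $q_t+\mu B$ by $\mathcal L(x_t)-\mathcal L(y)+r^3$. This is $\mathcal O(\log m)$ by (3.4), (3.6) and Assumption 1. The loop therefore has $\mathcal O(\zeta^{-1}\log m)$ steps.

Problem (2.1) is a quadratic program over one ellipsoid. It can be solved to accuracy $\vartheta$ in time polynomial in its encoding length and $\log(1/\vartheta)$ [30]. Problem (2.2) is convex by (3.2). Its feasible set is bounded and contains a ball around the origin, so the ellipsoid method applies [12].

It remains to control the precision. Condition A allows the oracle answers to be rounded. Their size is polynomially bounded, since Assumptions 1–2 give $\|\nabla f(x_0)\|\le m+1$. All iterates lie within $\Lambda+1$ of $x_0$ and satisfy $\mu B\le2$. Hence all slacks are at least $2^{-\mathrm{poly}}$.

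We can therefore round each new iterate to polynomially many bits while keeping a decrease of $\zeta/4$ in every inner step. The estimates for the step length and for Step 5 in Lemma 3.3 have room for this rounding. □

## 4 Stochastic variant

We now enforce Condition A by sampling. We combine the Hessian-vector recursion of [2] with the majority selection rule of [21].

Call a member of a finite list *$\vartheta$-central* if it lies within $2\vartheta$ of more than half of the members. If more than half of the members lie within $\vartheta$ of a target, then a $\vartheta$-central member exists, and every such member lies within $3\vartheta$ of the target.

Given $\delta\in(0,1)$, set $R=\lceil\log_2(2K/\delta)\rceil$ and $I=400r^{-4}$. Let $J=\lceil Cr^{-2}\log(2n)\rceil$ for a sufficiently large absolute constant $C$.

**Hessians.** Form $R$ independent averages of $J$ sample Hessians at $x_t$. Let $H_t$ be an $(r/3)$-central one.

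**Gradients.** Divide the iterations into epochs. The first epoch starts at $t=0$. A new one starts at $t$ when the path from the start of the current epoch to $x_t$ has length greater than one.

We maintain $R$ estimates $g_t^{(j)}$, using separate samples for each. At the start of an epoch, each is an average of $I$ sample gradients. At other iterations put $\Delta_t=x_t-x_{t-1}$, $I_t=\max\{1,\lceil I\|\Delta_t\|\rceil\}$, and

$$
g_t^{(j)}=g_{t-1}^{(j)}+\frac1{I_t}\sum_{i=1}^{I_t}\nabla^2F\Big(x_{t-1}+\frac i{I_t}\Delta_t;\ \xi_{t,i}^{(j)}\Big)\Delta_t.\tag{4.1}
$$

Let $g_t$ be an $(r^2/3)$-central estimate.

The run is aborted if a central member does not exist, or if one of the bounds of Section 3 on iterations, path length or time is exceeded.

**Lemma 4.1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Condition A holds at every iteration performed.*

*Proof.* Let $X_1,\dots,X_J$ be independent centered symmetric matrices with $\mathbb E\|X_i\|^2\le1$. Symmetrization and the matrix Khintchine inequality give $\mathbb E\|J^{-1}\sum_iX_i\|^2=\mathcal O(\log(2n)/J)$; see [27]. Each Hessian average therefore has error at most $0.3r$ with probability at least $15/16$. At a given iteration, at least half of the averages fail with probability at most $2^{R}16^{-R/2}=2^{-R}$.

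Given the past, the increment in (4.1) has bias at most $\|\Delta_t\|/(2I)$ and variance at most $\|\Delta_t\|/I$. Within an epoch, the error of $g_t^{(j)}$ is thus a martingale $E_t^{(j)}$ plus a vector of norm at most $1/(2I)$. Let $\lambda_t\le1$ be the path length used so far in the epoch, and set

$$
Z_t=\prod_{j=1}^R\big(2-\lambda_t+I\|E_t^{(j)}\|^2\big).
$$

The $R$ increments are conditionally independent, and each factor is a supermartingale bounded below by one. Hence $Z_t$, stopped at the end of the epoch, is a nonnegative supermartingale with initial mean at most $3^R$.

If $I\|E_t^{(j)}\|^2>35$ for at least half of the indices $j$, then $Z_t>6^R$. By the maximal inequality, this happens during the epoch with probability at most $2^{-R}$. Otherwise more than half of the estimates have error at most $\sqrt{35/I}+1/(2I)\le0.3r^2$.

A union bound over at most $K$ iterations and $K$ epochs completes the proof. The margin between $0.3$ and $1/3$ absorbs the rounding of oracle answers. □

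**Theorem 4.1.** *Under Assumptions 1–3, the stochastic variant of BCS($k$) returns an $\epsilon$-SSP with probability at least $1-\delta$ and uses $\tilde{\mathcal O}(\epsilon_k^{-3})$ stochastic calls. Its running time is $\binom{m+k}{k}$ times a polynomial, which now also involves $\log(1/\delta)$.*

*Proof.* On the event of Lemma 4.1, Theorem 3.1 applies and the run is not aborted. There are at most $\Lambda+1$ epochs. The number of calls is therefore at most

$$
R\big[(\Lambda+1)I+(\Lambda I+K)+KJ\big]=\tilde{\mathcal O}(r^{-6}).\qquad\square
$$

**Remark 4.1.** The choice $k=1$ gives the first row of Table 1, and $k=\lceil m\sqrt\epsilon\rceil$ gives the third. Since $\binom{m+k}{k}\le(m+1)^k$, BCS($\lceil k/\log_2 m\rceil$) gives the second. A radius $\varrho\le1$ in Assumption 2 would replace $\log m$ by $\log(1/\varrho)$ in $\Lambda$.

## 5 Lower bounds

Our instances are separable:

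$$
f(y,z)=\phi(y)+h(z),\qquad y\ge0,\quad z\text{ free}.
$$

The function $h$ needs many oracle calls before its gradient becomes small. The function $\phi$ may be known to the algorithm, but it contains many copies of a negative curvature direction that is hard to compute.

Both parts use the confining function $\omega(v)=\varpi(\|v\|^2)$, where

$$
\varpi(t)=\tfrac16\big[(t-1)_+^3-2(t-2)_+^3+(t-3)_+^3\big].
$$

The function $\varpi$ is convex and nondecreasing. It vanishes on $[0,1]$, equals $t-2$ on $[3,\infty)$, and satisfies $\varpi(t)\ge(t-2)_+$. Its second derivative is Lipschitz continuous and supported in $[1,3]$. Hence $\nabla^2\omega$ is bounded and Lipschitz continuous, with constants independent of the dimension.

### 5.1 A function that needs many oracle calls

The next lemma is a variant of the zero-chain bounds in [2, 3, 7]. We give a piecewise polynomial construction, because our reduction must simulate the oracle exactly.

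**Lemma 5.1.** *There is an absolute constant $c_1\in(0,1/100]$ with the following property. For every $\alpha\in\{4^{-1},4^{-2},\dots\}$ and each of the two oracles, there is a random function $h$ of $\mathcal O(\alpha^{-3/2}\log(1/\alpha))$ variables such that:*

*(i) $\|\nabla^2h\|\le\sqrt\alpha$, the Hessian is 1-Lipschitz continuous, and $h(0)-\inf h\le1/2$. The stochastic oracle satisfies Assumption 3.*

*(ii) The function can be sampled, and its oracle simulated exactly, in time polynomial in $1/\alpha$ and the length of the query.*

*(iii) Any algorithm that makes at most $\alpha^{-3/2}/24$ exact calls, respectively $\alpha^{-3}/24$ stochastic calls, returns a point with $\|\nabla h(z)\|\ge c_1\alpha$ with probability at least $5/6$.*

*Proof.* **Construction.** Let $z=(z_1,\dots,z_T)$ with $z_i\in\mathbb R^D$, where $D$ is a perfect square. Draw $z_1^*,\dots,z_T^*$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Put $\varrho_i=\|z_i-z_i^*\|$, $\Psi_0=1$, and

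$$
\Psi_i=(1-4\varrho_i^2)_+^3,\qquad h_i=\Psi_{i-1}\,(1-\varrho_i^2/25)_+^3,\qquad\Theta_i=\Big(1-\sum_{j\ge i}\Psi_j\Big)_+^3.
$$

For a Bernoulli variable $\xi$ with mean $p$, define

$$
\bar h(z)=\sum_{i=1}^T\big(\omega(z_i)-h_i(z)\big),\qquad
\bar F(z;\xi)=\bar h(z)-\Big(\frac\xi p-1\Big)\sum_{i=1}^Th_i(z)\Theta_i(z).
$$

Then $\mathbb E\bar F=\bar h$, $\bar h(0)\le0$ and $\bar h\ge-T$.

**Smoothness.** Each $h_i$ has bounded first and second derivatives and a Lipschitz continuous Hessian, with absolute constants. The terms with odd $i$ depend on disjoint blocks, and so do the terms with even $i$. Thus $\nabla^2\bar h$ is bounded and Lipschitz continuous with absolute constants.

We also need to bound the gradient and Hessian of $\sum_ih_i\Theta_i$. At a given point, only indices with $\sum_{j\ge i}\Psi_j<1$ contribute. They form a final segment on which $\sum_i\Psi_{i-1}\le2$. Since $\|\nabla\Psi_j\|^2\le144\Psi_j$, on this segment we have

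$$
\|\nabla\Theta_i\|+\|\nabla^2\Theta_i\|=\mathcal O(1),\qquad\sum_ih_i\le2,\qquad\sum_i\|\nabla h_i\|^2=\mathcal O(1).
$$

The odd-even splitting shows that $\sum_i\theta_i\nabla h_i$ and $\sum_i\theta_i\nabla^2h_i$, summed over the segment, have norm $\mathcal O(\max_i|\theta_i|)$ for any scalars $\theta_i$. The product rule now bounds the gradient and Hessian of $\sum_ih_i\Theta_i$ by an absolute constant.

Let $C_0\ge1$ be an integer bounding all these constants and those of $\omega$.

**Large gradient.** Suppose that $\Psi_T(z)=0$. Let $i$ be the first index with $\varrho_i>1/4$, so that $\Psi_{i-1}\ge27/64$. Differentiate $\bar h$ in block $i$ along $e=(z_i-z_i^*)/\varrho_i$.

The terms $-h_i$ and $-h_{i+1}$ (if present) contribute nonnegative amounts. So does $\omega(z_i)$, since $\langle z_i,e\rangle\ge0$ whenever $\|z_i\|\ge1$. If $\varrho_i\le3$, then $-h_i$ contributes at least

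$$
\tfrac{27}{64}\cdot\tfrac6{100}\cdot\big(\tfrac{16}{25}\big)^2>\tfrac1{100}.
$$

If $\varrho_i>3$, then $\omega(z_i)$ contributes $2\langle z_i,e\rangle\ge4$. Hence $\|\nabla\bar h(z)\|\ge1/100$.

**Slow progress.** Consider an algorithm making $K_0\le T/(12p)$ calls to $\bar F$, and regard its output as query $K_0+1$. Let $\nu_t$ be the number of samples equal to one among the first $t$ calls.

Define a modified run in which query $t$ is answered after replacing $\Psi_j$ by zero for all $j>\nu_{t-1}$. With this replacement, $h_i$ vanishes for $i>\nu_{t-1}+1$, and $h_{\nu_{t-1}+1}$ appears with coefficient $-\xi_t/p$. The answer therefore depends only on the hidden vectors $z_1^*,\dots,z_{\nu_t}^*$. It agrees with the true answer if $\Psi_j=0$ at the query for all $j>\nu_{t-1}$, because these $\Psi_j$ then vanish together with their first two derivatives.

Condition on the samples and on the internal randomness of the algorithm. In the modified run, query $t$ is independent of $z_j^*$ for $j>\nu_{t-1}$. Any two unit vectors in an open ball of radius $1/2$ have inner product greater than $1/2$. By Hoeffding's inequality, a fixed query thus has $\Psi_j>0$ with probability at most $e^{-D/8}$.

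Choose $D=\mathcal O(\log(2T/p))$ such that $(K_0+1)Te^{-D/8}\le1/12$. Markov's inequality gives $\mathbb P(\nu_{K_0}\ge T)\le1/12$. With probability at least $5/6$, the two runs therefore coincide and the output satisfies $\Psi_T=0$.

**Scaling.** For the exact oracle take $\lambda=\sqrt\alpha$ and $p=1$. For the stochastic oracle take $\lambda=1$ and $p=\alpha^2$. In both cases set

$$
T=\frac1{2\alpha\lambda},\qquad h(z)=\frac{\alpha\lambda}{C_0}\,\bar h(z/\lambda),
$$

and scale $\bar F$ in the same way. The Hessian of $h$ has norm at most $\alpha/\lambda\le\sqrt\alpha$ and Lipschitz constant at most $\alpha/\lambda^2\le1$. The initial gap is at most $1/2$. In the stochastic case both variances are at most $\alpha^2/p=1$. This proves (i), and (iii) holds with $c_1=1/(100C_0)$.

All functions above are piecewise polynomials of bounded degree with rational coefficients, and $p$ is a power of two. This proves (ii). □

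### 5.2 Hidden negative curvature

We use the following consequence of Dinur's quasi-linear PCP theorem [11] and the linear-size reductions of [26]. There are constants $\delta_0>0$, $d_0$, $b$ and a polynomial-time map from 3-CNF formulas to pairs $(G,\kappa)$ with these properties:

- If the formula has $S$ clauses and $S$ is large enough, the graph $G$ has at most $S(\log S)^b$ vertices and maximum degree at most $d_0$.
- If the formula is satisfiable, $G$ has an independent set of size at least $(1+2\delta_0)\kappa$.
- Otherwise every independent set of $G$ has size at most $\kappa$.

Put $c_0=1/(C_0+3)$. The next lemma is a gap version of the standard reduction to copositivity; compare [1].

**Lemma 5.2.** *There is a rational constant $\beta\in(0,1)$ with the following property. From a formula with $S$ clauses, $S$ large enough, one can compute in polynomial time a rational symmetric matrix $Q$ of order at most $S(\log S)^b$ with $\|Q\|\le c_0$ such that:*

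*(i) if the formula is satisfiable, then $w^TQw\le-\beta$ for some unit vector $w\ge0$;*

*(ii) otherwise $v^TQv\ge\beta\|v\|^2$ for all $v\ge0$.*

*Proof.* Let $G$ have $n_G$ vertices and adjacency matrix $A$. The graph always has an independent set of size at least $n_G/(d_0+1)$. If this number exceeds $\kappa$, the formula is satisfiable and we take $Q=-c_0\mathbf I$. Otherwise set

$$
Q_0=\mathbf I+A-\frac{\mathbf 1\mathbf 1^T}{(1+\delta_0)\kappa},
$$

so that $\|Q_0\|\le2(d_0+1)$.

In the satisfiable case, the normalized indicator $w$ of a maximum independent set gives $w^TQ_0w\le-\delta_0/(1+\delta_0)$. In the other case, the Motzkin–Straus theorem [19] gives $v^T(\mathbf I+A)v\ge(\mathbf 1^Tv)^2/\kappa$ for all $v\ge0$. Hence

$$
v^TQ_0v\ge\frac{\delta_0}{1+\delta_0}\,v^T(\mathbf I+A)v\ge\frac{\delta_0}{1+\delta_0}\|v\|^2.
$$

Take $Q=c_0Q_0/(2(d_0+1))$. □

Let $Q$ have order at most $\ell\le m$, and put $N=\lfloor m/\ell\rfloor$. For $y=(y_1,\dots,y_N)$, with one copy of $Q$ per block, define

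$$
f(y,z)=\frac12\sum_{j=1}^Ny_j^TQy_j+c_0\,\omega(y)+h(z),\qquad P=\{(y,z):y\ge0\}.\tag{5.1}
$$

We repeat constraints if necessary so that there are exactly $m$ of them, and start from $x_0=(\mathbf 1/m,0)$.

The $y$-part of $f$ is at least $-c_0$ everywhere and at most $c_0/2$ at $x_0$. Its Hessian has norm and Lipschitz constant at most $c_0(1+C_0)\le1$. Thus (5.1) is admissible whenever $h$ satisfies Lemma 5.1(i).

Call $y\ge0$ a *certificate* if $y_j^TQy_j<\beta\|y_j\|^2$ for some $j$. This can be checked in polynomial time, and by Lemma 5.2(ii) it proves satisfiability. Set

$$
L=\sqrt{8/c_1},\qquad \epsilon_0=\min\{(\beta/8)^4,\ c_1/32\},\qquad
\eta=\min\Big\{2\epsilon,\ \frac{\sqrt L\,\gamma}{\beta^2N}\Big\}.
$$

Since $N\ge m/(2\ell)$, we have $\eta=\mathcal O(\epsilon_\ell)$ with an absolute constant.

The following lemma connects the two sources of difficulty. One of the $N$ blocks has a very small gradient. A small amount of first-order descent elsewhere then pays for a long move along the hidden direction in that block.

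**Lemma 5.3.** *Let $\epsilon\le\epsilon_0$, let $Q$ satisfy Lemma 5.2(i), and suppose $\|\nabla^2h\|\le L\gamma$. If $(y,z)$ is an $\epsilon$-SSP of (5.1), then either $y$ is a certificate or $\|\nabla h(z)\|<\eta$.*

*Proof.* Suppose that neither alternative holds. As $z$ is free, (1.3) gives $\|\nabla h(z)\|\le\epsilon$. The minimum defining $\eta$ is therefore attained by its second term, and

$$
\|\nabla h(z)\|\ge\frac{\sqrt L\,\gamma}{\beta^2N}.\tag{5.2}
$$

Put $Y=\|y\|$. We have $\sum_jy_j^TQy_j\ge\beta Y^2$ and $\langle\nabla\omega(y),y\rangle\ge0$. Applying (1.3) to the direction $(-y/\max\{1,Y\},0)$ gives

$$
\beta Y^2/\max\{1,Y\}\le\epsilon<\beta.
$$

Hence $Y\le\gamma/\sqrt\beta<1$, and $\omega$ vanishes near $y$.

Choose a block $j$ with $\|y_j\|\le Y/\sqrt N$. Let $\bar w$ equal the vector $w$ of Lemma 5.2(i) in block $j$ and zero elsewhere. Define

$$
\tau=2\sqrt{\gamma/\beta},\qquad e=\frac{\nabla h(z)}{\|\nabla h(z)\|},\qquad d(\theta)=\big(\tau\bar w+\theta y,\ \theta e/\sqrt L\big),\quad\theta\in[-1,1].
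$$

Each $d(\theta)$ belongs to $\mathcal F(y,z)$. Indeed, $(1+\theta)y+\tau\bar w\ge0$ and $\|d(\theta)\|\le\tau+Y+L^{-1/2}\le1$. The directional derivative is

$$
\langle\nabla f(y,z),d(\theta)\rangle=\tau w^TQy_j+\theta\,\Gamma,\qquad
\Gamma:=\sum_{i=1}^Ny_i^TQy_i+\frac{\|\nabla h(z)\|}{\sqrt L}>0.
$$

By (5.2) and the arithmetic-geometric mean inequality,

$$
\Gamma\ge\beta Y^2+\frac{\gamma}{\beta^2N}\ge2Y\sqrt{\frac{\gamma}{\beta N}}=\frac{\tau Y}{\sqrt N}\ge|\tau w^TQy_j|.
$$

So the directional derivative vanishes for some $\theta\in[-1,1]$. For this $\theta$, using $\gamma\le\beta^2/64$,

$$
d(\theta)^T\nabla^2f(y,z)\,d(\theta)\le-\beta\tau^2+2\tau Y+Y^2+\gamma\le-4\gamma+\frac\gamma2+\frac\gamma{64}+\gamma<-\gamma.
$$

This contradicts (1.4). □

### 5.3 The trade-off

Let $\mathcal C(m,\epsilon)$ be the class of admissible instances that have $m$ constraints of the form $x_i\ge0$, dimension at most $C(m/\epsilon)^2$, and a starting point with entries in $\{0,1/m\}$. Here $C$ is a sufficiently large absolute constant. To treat both oracles together, put

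$$
\rho=3/2\ \text{ for the exact oracle},\qquad \rho=3\ \text{ for the stochastic oracle}.
$$

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following statements hold for all $\epsilon\le\epsilon_0$ and integers $1\le\ell\le m$.*

*(i) No algorithm solves all instances in $\mathcal C(m,\epsilon)$ with at most $c\,\epsilon^{-\rho}$ calls.*

*(ii) Suppose that an algorithm solves all instances in $\mathcal C(m,\epsilon)$ in time $\mathcal T$ with at most $c\,\epsilon_\ell^{-\rho}$ calls. Then 3-SAT on formulas with $S(\log S)^b\le\ell$ can be decided with one-sided error at most $1/2$, in time polynomial in $\mathcal T$, $m$, $1/\epsilon$ and the encoding length of $\epsilon$.*

*Proof.* For (i), apply Lemma 5.1 with the smallest permitted $\alpha$ such that $c_1\alpha\ge2\epsilon$, and take $f(y,z)=h(z)$. For small enough $c$, the output violates (1.3) with probability at least $5/6$.

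For (ii), formulas of bounded size are decided directly. Otherwise let $\alpha$ be the smallest power of $1/4$ with $c_1\alpha\ge\eta$. Then

$$
\epsilon/m\le\alpha\le8\epsilon/c_1\le1/4,\qquad\alpha=\mathcal O(\epsilon_\ell).
$$

In particular $\sqrt\alpha\le L\gamma$, and $c\,\epsilon_\ell^{-\rho}\le\alpha^{-\rho}/24$ if $c$ is small enough.

Given a formula, compute $Q$ by Lemma 5.2 and sample $h$ by Lemma 5.1. Every realization of (5.1) belongs to $\mathcal C(m,\epsilon)$. Run the algorithm on this instance, simulating the oracle, and accept if the $y$-part of its output is a certificate. The time bound follows from Lemma 5.1(ii).

An unsatisfiable formula is never accepted. Suppose that the formula is satisfiable. The output is an $\epsilon$-SSP with probability at least $2/3$. The $y$-part of $f$ is independent of $h$, so Lemma 5.1(iii) gives $\|\nabla h(z)\|\ge\eta$ with probability at least $5/6$. Both events occur with probability at least $1/2$. In that case $y$ is a certificate by Lemma 5.3. □

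Theorem 5.1 uses no complexity assumption. We now draw its two main consequences.

**Theorem 5.2.** *Fix $\epsilon\le\epsilon_0$, $\delta\in(0,1)$ and one of the two oracles. There is a polynomial-time algorithm that, for all $m$, solves all instances in $\mathcal C(m,\epsilon)$ with $\mathcal O(m^{\rho-\delta})$ calls if and only if $\mathrm{NP}=\mathrm{RP}$. Unconditionally, $\tilde{\mathcal O}(m^\rho)$ calls suffice in polynomial time, and $(\log m)^{\mathcal O(1)}$ calls suffice with unlimited time.*

*Proof.* Suppose that such an algorithm exists. Given a formula with $S$ clauses, put $\ell=\lceil S(\log S)^b\rceil$ and $m=\ell^{\lceil4/\delta\rceil}$. Then

$$
\epsilon_\ell^{-\rho}\ge(m/\ell)^\rho\ge m^{\rho-3\delta/4}.
$$

For large $S$, Theorem 5.1(ii) applies and runs in time polynomial in $S$. Hence $\mathrm{NP}=\mathrm{RP}$.

The two unconditional statements are Theorems 3.1 and 4.1 with $k=1$ and $k=m$.

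Finally, the only part of BCS($m$) that is not polynomial is the search over $\mathcal V_m$. It asks for a vector $v$ on which a fixed polynomial-time convex solver returns a value below $-\gamma/2$. This is an NP search problem. If $\mathrm{NP}=\mathrm{RP}$, it can be solved in randomized polynomial time with exponentially small error. BCS($m$) then runs in polynomial time with $(\log m)^{\mathcal O(1)}$ calls. □

**Theorem 5.3.** *Assume rETH. For large $m$, let $\epsilon=\epsilon(m)\in[m^{-2},\epsilon_0]$ and the integer $k=k(m)\in[\log m,m]$ be computable in time polynomial in $m$, with $k(m)\le k(m+1)\le2k(m)$. Suppose that an algorithm solves all instances in $\mathcal C(m,\epsilon)$ in time $2^{\mathcal O(k)}\mathrm{poly}(n,m)$. Then, for infinitely many $m$, its worst-case number of calls is at least*

$$
\epsilon_k^{-\rho}\big/(\log m)^{3b+4}.
$$

*Proof.* Suppose that it uses fewer calls for all large $m$. Put $\ell=\lceil k(2\log m)^{b+1}\rceil$. Since $\epsilon_\ell\le(\ell/k)\epsilon_k$, the number of calls is at most $c\,\epsilon_\ell^{-\rho}$ for all large $m$. If $\ell>m$, then $\epsilon_\ell=\epsilon$, which contradicts Theorem 5.1(i). So $\ell\le m$ for all large $m$.

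Given a formula with $S$ clauses, choose the smallest $m$ with $k(m)\log m\ge S$. For large $S$, minimality gives $k(m)\log m\le4S$, and hence $k(m)=o(S)$. Also $S\le m^2$, so $S(\log S)^b\le\ell$.

Since $m\le e^{k}$ and $1/\epsilon\le m^2$, finding $m$ and applying Theorem 5.1(ii) take time $2^{\mathcal O(k)}=2^{o(S)}$. This contradicts rETH. □

**Remark 5.1.** If $\epsilon<m^{-2}$, then $\epsilon_k=\epsilon$ for every $k$, and Theorem 5.1(i) is already tight. Together with Remark 4.1, this establishes Table 1. The polynomial-time row is the case $k=\lceil\log m\rceil$.

## 6 Discussions

### 6.1 Almost surely bounded noise

The stochastic oracle of Lemma 5.1 has bounded variance but rare large errors. The stochastic analysis in [28] assumes almost surely bounded errors. A gap persists under that assumption, even when only one scalar coefficient is random.

**Theorem 6.1.** *Fix $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$. Consider the instances in $\mathcal C(m,\epsilon)$ whose sample Hessians are exact and whose sample gradients have error at most one almost surely. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves all of them with $\mathcal O(m^{2-\delta})$ stochastic calls.*

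*Proof.* Let $\bar\eta\in[\eta,2\eta]$ be a power of two, and let $\sigma$ be a uniformly random sign. In (5.1), take a scalar variable $z$ and

$$
h(z)=\tfrac{\bar\eta}2z^2+\sigma\bar\eta z.
$$

Its samples are $\frac{\bar\eta}2z^2+\xi z$, where $\xi\in\{\pm1/2\}$ has mean $\sigma\bar\eta$. The instance is admissible and has the stated noise properties. Moreover $h''=\bar\eta\le4\epsilon\le L\gamma$.

The inequality $|h'(z)|<\eta$ implies that $z$ has sign $-\sigma$. The two possible laws of $\xi$ have Kullback–Leibler divergence at most $16\bar\eta^2$. By Pinsker's inequality, an algorithm with at most $\bar\eta^{-2}/800$ calls returns a point with $|h'(z)|\ge\eta$ with probability at least $0.45$.

For a satisfiable formula, Lemma 5.3 then yields a certificate with probability at least $2/3-0.55>0.1$. Since $\bar\eta=\mathcal O(\epsilon_\ell)$, the choice of $m$ in the proof of Theorem 5.2 and a constant number of repetitions give $\mathrm{NP}=\mathrm{RP}$. □

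Theorem 4.1 still applies to this class. So, if $\mathrm{NP}\ne\mathrm{RP}$, its optimal polynomial-time exponent lies between $2$ and $3$. We do not determine it.

### 6.2 Scope of the results

The violating direction in Lemma 5.3 is orthogonal to the gradient. All lower bounds therefore remain valid if (1.4) is required only for directions with $\langle\nabla f(x),d\rangle=0$, as in [18]. Since the hard instances have only nonnegativity constraints, the bounds also apply to any method for more general constraints that guarantees Definition 1.1 on these instances.

The dependence on $m$ concerns the feasible-direction notion. We make no such claim for the weaker notion that tests curvature only on the null space of the active constraints, as in [17, 28]. Also, an $\epsilon$-SSP need not be close to a local minimizer, so BCS(1) does not conflict with the hardness result of [1]. Our upper bounds are proved only for linear constraints and an interior starting point.

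## 7 Conclusion

We have determined, up to logarithmic factors and under rETH, how the oracle complexity of second-order stationarity under $m$ linear inequalities depends on the available running time. With time $2^{\mathcal O(k)}$ times a polynomial, finding an $\epsilon$-SSP takes as many oracle calls as unconstrained first-order stationarity at accuracy $\min\{\epsilon,k\sqrt\epsilon/m\}$. Tractable subproblems cost no extra calls when $m\le\epsilon^{-1/2}$. Beyond that point they cost a factor $(m\sqrt\epsilon)^{3/2}$ in exact evaluations and $(m\sqrt\epsilon)^3$ in samples. Matching upper bounds for nonconvex inequality constraints remain open.
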